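# CERTIFYING ONLINE DECISIONS WITH COVARIATES WITHOUT SOLVING FOR THE OPTIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision rule learned offline should come with a prediction interval for its optimality gap. The existing interval is calibrated by solving many problems exactly, which a noisy simulator does not permit. We determine, up to constant factors, how many stochastic gradient runs a valid and tight interval requires for strongly convex problems with $d$ decision variables. Solving one problem to accuracy $\epsilon$ takes order $d/\epsilon$ runs. With three bounded derivatives, measuring gaps of size $\epsilon$ within a fixed factor, at coverage $1-\alpha$, takes order $\alpha^{-1}(\sqrt d/\epsilon+d^{(k+1)/(k+2)}\epsilon^{-2/(k+2)})$ runs. The integer $k$ is determined by explicit Chebyshev thresholds for the factor. In high dimension, the whole interval therefore costs less than a single solve. The lower bounds hold for all adaptive procedures. We also find the optimal budgets with only two derivatives, with common random numbers, and at high precision.

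## 1 INTRODUCTION

Many simulation optimization problems depend on covariates that are revealed just before a decision is due, when it is too late to simulate. The offline-simulation-online-application framework of Hong and Jiang (2019) answers this by learning a decision rule in advance. Its user then needs to know how much the rule loses against the decision that would have been optimal for the observed covariates.

Luo et al. (2024), building on Keslin et al. (2022), measure this loss by a prediction interval for the optimality gap. They sample covariates, solve each resulting problem exactly, and report an order statistic of the gaps. Their analysis is for deterministic, strongly convex objectives, with emphasis on many decision variables, and they leave the stochastic problem open. Lin et al. (2025) extend the rates of convergence to solutions computed by stochastic gradient descent. The interval raises a different difficulty: the benchmark against which the rule is measured is itself expensive and inexact.

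For a single stochastic program, the standard assessments of solution quality also optimize. They solve sampled problems (Mak et al. 1999; Bayraksan and Morton 2006) or run stochastic approximation (Lan et al. 2012). Minimax analyses such as Du and Hong (2026) concern the cost of optimizing. In statistics, however, a value can be easier to estimate than a solution. The closest work to ours is Kong and Valiant (2018), who use polynomial approximation to estimate the explainable variance of a linear regression from fewer samples than dimensions, and who also give lower bounds. Kong et al. (2020) extend the idea to linear contextual bandits, and a recent preprint (arXiv:2612.47818) compares learning with certification for stopping policies. In regression the objective is quadratic and the data are passive. A simulation objective is not quadratic, and every run can be placed according to earlier output.

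In this paper we ask how much simulation a prediction interval needs. Let $d$ be the number of decision variables, $\kappa$ the condition number and $q$ the number of bounded derivatives. The interval must have coverage $1-\alpha$ on every instance. Its endpoint must be close to $\epsilon$ whenever a slightly higher quantile of the gap is at most $\epsilon$. Put

$$A_k=\left(\frac{1+\gamma^{k+1}}{1-\gamma^{k+1}}\right)^2,\qquad \gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}, \tag{1}$$

so that $\kappa=A_0>A_1>\cdots\downarrow1$. Table 1 gives the answer. Each entry is both an upper and a lower bound, with no logarithmic factor and no dependence on the dimension of the covariates.

Table 1: Order of the optimal number of independent gradient runs.

| Required endpoint | Smoothness | Budget |
|---|---|---|
| $A\epsilon$, with $A>\kappa$ | $q\ge2$ | $\alpha^{-1}\sqrt d/\epsilon$ |
| $A\epsilon$, with $1<A<\kappa$ | $q=2$ | $\alpha^{-1}d/\epsilon$ |
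| $A\epsilon$, with $A_k<A<A_{k-1}$ | $q\ge3$ | $\alpha^{-1}\big(\sqrt d/\epsilon+d^{\frac{k+1}{k+2}}\epsilon^{-\frac2{k+2}}\big)$ |
| $\epsilon+\delta$, with $\delta\le c_0\epsilon^{q/2}$ | $q\ge2$ | $\alpha^{-1}\big(\epsilon/\delta^2+d\,\delta^{-2/q}\big)$ |

Calibration by solving costs order $\alpha^{-1}d/\epsilon$. For factors below $\kappa$, it is thus optimal with two derivatives and polynomially wasteful with three. Common random numbers reduce the third row to $\alpha^{-1}\sqrt d/\epsilon$ for every $A>1$.

The hardest part is the lower bound in the third row. Moment matching has been used for passive samples (Kong and Valiant 2018) and for noiseless matrix queries (Chewi et al. 2023). To obtain the exact exponent under noise and adaptivity, we show that the posterior prediction of the next run nearly solves a fixed-point equation. That equation sees the objective only through a spectral measure, whose successive moments have geometrically decreasing influence.

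Section 2 describes the problem and the algorithms. Section 3 proves the upper and lower bounds. Section 4 tabulates the thresholds, and Section 5 concludes.

## 2 PROBLEM SETTINGS AND ALGORITHMS

Consider the stochastic problem

$$\theta^*(x)=\arg\min_{\theta\in\mathbb R^d}f(\theta,x),\qquad f(\theta,x)=\mathbb E[F(\theta,x,\xi)].$$

Derivatives are taken in $\theta$. The Hessian of $f$ has eigenvalues in $[\mu,L]$, and $\kappa=L/\mu>1$. A *run* at $(\theta,x)$ returns the unbiased gradient $\nabla F(\theta,x,\xi)$ for a fresh $\xi$. With *common random numbers* (CRN), a run may instead reuse an earlier $\xi$. Runs are independent unless CRN are mentioned.

A rule $\hat\theta(\cdot)$ is given, and it may have been fitted by any method. Its optimality gap is

$$\Delta(x)=f(\hat\theta(x),x)-f(\theta^*(x),x).$$

Independent copies of the covariate $X$ can be drawn at no cost. We seek an endpoint $U$, computed offline, such that for a fresh $X$,

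$$\Pr\{\Delta(X)\le U\}\ge1-\alpha. \tag{2}$$

The probability is over both $X$ and the offline simulation.

When $x$ is fixed, we suppress it and move the origin to $\hat\theta(x)$. We write $g=\nabla f(0)$ and $H=\nabla^2f(0)$. Symbols such as $\bar G_j(\theta)$ and $\bar G_j'(\theta)$ denote averages of independent batches of runs at $\theta$.

### 2.1 Chebyshev Estimator

A small gap is close to $\frac12g^\top H^{-1}g$. As in Golub and Meurant (2010) and Kong and Valiant (2018), we replace the inverse by a polynomial. Let $T_k$ be the Chebyshev polynomial of degree $k$, and put

$$\tilde T_k(t)=T_k\Big(\frac{L+\mu-2t}{L-\mu}\Big),\qquad p(t)=\sum_{j=0}^kp_jt^j=\frac{\tilde T_{k+1}(0)-\tilde T_{k+1}(t)}{t\,(\tilde T_{k+1}(0)-1)}.$$

Since $\tilde T_k(0)=(\gamma^k+\gamma^{-k})/2$ and $|\tilde T_k|\le1$ on $[\mu,L]$,

$$1\le t\,p(t)\le\frac{\tilde T_{k+1}(0)+1}{\tilde T_{k+1}(0)-1}=A_k\qquad(\mu\le t\le L). \tag{3}$$

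Use batches of size $n$ and a step $h\in(0,1]$. Let $y_0$ be $\bar G_0(0)$ plus an independent $N(0,\sigma^2I/n)$ vector, where $\sigma$ is the noise level in Condition 3 below. Define

$$y_j=\tfrac12\big(\bar G_j(hy_{j-1})-\bar G_j'(-hy_{j-1})\big),\qquad W_{\rm cheb}=\tfrac12\Big\langle\bar G_0'(0),\ \sum_{j=0}^kp_jh^{-j}y_j\Big\rangle.$$

This takes $(2k+2)n$ runs. In the CRN version, $\bar G_j$ and $\bar G_j'$ share their random numbers for each $j\ge1$.

### 2.2 Extrapolation Estimator

For high precision we optimize crudely and extrapolate in the batch size. Richardson extrapolation of stochastic gradient descent is studied by Dieuleveut et al. (2020), and high-order bias reduction in high dimension by Koltchinskii and Zhilova (2021).

Let $\varrho=1-\mu/(2L)$, and let $I$ be the least integer with $\varrho^I\le n^{-q}$. Set $n_i=n_0+\lceil n\varrho^{(I-i)/q}\rceil$ for $1\le i\le I$, where $n_0$ is a constant fixed in Lemma 3. For each $j=1,\dots,2q$, start at $\theta_0=0$ and iterate

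$$\theta_i=\theta_{i-1}-L^{-1}\bar G_i(\theta_{i-1}),\qquad i=1,\dots,I,$$

with batch sizes $jn_i$. Let $\hat\Delta_j$ be the average of $n$ copies of $-\langle\nabla F(u\theta_I,\xi),\theta_I\rangle$, each with a fresh $\xi$ and a fresh $u$ uniform on $[0,1]$. Given $\theta_I$, it is unbiased for $f(0)-f(\theta_I)$. Finally, put

$$W_{\rm ext}=\sum_{j=1}^{2q}w_j\hat\Delta_j,\qquad\text{where}\quad\sum_jw_j=1,\quad\sum_jw_jj^{-a}=0\quad(1\le a<2q).$$

This takes $O(n)$ runs.

### 2.3 Algorithm Procedure

Let $W(x)$ be one of these estimators plus a small constant, and let $\tau>0$ be an accuracy parameter. Fix $\zeta\in(0,1)$ and put $\beta=(1-\zeta)\alpha$.

For each level $l\ge1$, let $\hat u_l(x)$ be the median of $\lceil8\log(2^{l+2}/\zeta)\rceil$ independent values of $\sqrt{(\bar W+\epsilon)_+}$, where $\bar W$ averages $64l^4$ copies of $W(x)$. The score at level $l$ is

$$S_l(x)=\hat u_l(x)+\tau_l+2\sum_{i<l}\tau_i,\qquad\tau_l=\frac{\tau}{4l^2}.$$

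Algorithm 1 applies conformal calibration (Vovk et al. 2005) to these scores. The increasing offsets avoid a factor $\log(1/\alpha)$, in the spirit of the shifting thresholds of Grossman and Moshkovitz (2020). The choices of $W$, $\tau$ and the increasing function $\phi$ are given in the proof of Theorem 1.

**Algorithm 1** Offline Simulation (Calibrate the interval).

1. Set $r=\lceil16/\zeta^2\rceil$, $m=\lfloor r/((1-\zeta/4)\alpha)\rfloor$ and $J=\lceil\log_2(1/\alpha)\rceil$.
2. Draw $m$ covariates and compute $S_1$ for each. The *current score* of a covariate is the minimum of its scores computed so far.
3. Select the unretired covariate with the largest current score, breaking ties by index. If it has reached level $J$, retire it. Otherwise compute its next score.
4. Repeat Step 3 until $r$ covariates are retired.

**Output:** $V=(S^2-\epsilon)_+$, where $S$ is the current score of the last covariate retired.

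**Algorithm 2** Online Application (Report the decision and its interval).

Observe $x$. **Output:** $\hat\theta(x)$ and the interval $[0,U]$, where $U=\phi(V)$.

## 3 PREDICTION INTERVAL OF OPTIMALITY GAP AND ITS SIMULATION BUDGET

An *instance* consists of a covariate distribution, a rule and a simulation model that satisfy the following conditions, with known constants, for all arguments. Only measurability in $x$ is assumed.

**Condition 1** $\mu I\preceq\nabla^2f(\theta,x)\preceq LI$ and $\|\hat\theta(x)-\theta^*(x)\|\le D$.

**Condition 2** For an integer $q\ge2$, $F$ is $q$ times continuously differentiable in $\theta$. Its derivatives of orders $2,\dots,q$ have operator norm at most $M$, where $M\ge L$.

**Condition 3** The output $G=\nabla F(\theta,x,\xi)$ satisfies the Poincaré inequality $\operatorname{Var}\varphi(G)\le\sigma^2\mathbb E\|\nabla\varphi(G)\|^2$ for all locally Lipschitz $\varphi$.

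Condition 3 covers normal output with any covariance $\Sigma(\theta,x)\preceq\sigma^2I$, and any output that is a $\sigma$-Lipschitz function of standard normal inputs. We use two standard consequences (Bakry et al. 2014, Chapter 4). An average of $n$ runs satisfies the inequality with constant $\sigma^2/n$. Its error has $L^P$ norm, written $\|\cdot\|_P$, at most $C_P\sigma\sqrt{d/n}$ for each $P<\infty$.

**Definition 1** A procedure is *valid* if (2) holds on every instance. It is *$(\epsilon,\delta)$-tight* if $\Pr\{U\le\epsilon+\delta\}\ge3/4$ on every instance with $\Pr\{\Delta(X)\le\epsilon\}\ge1-\beta$. Let $\Gamma(\epsilon,\delta)$ be the infimum of the worst-case expected number of runs over all adaptive, randomized procedures that are valid and tight. Write $\Gamma_A(\epsilon)=\Gamma(\epsilon,(A-1)\epsilon)$.

Throughout, $d\ge2$, $\alpha\le1/4$ and $\epsilon\le\epsilon_0\le1$. The constants $C,c,c_0,\epsilon_0$ may depend on $\mu,L,M,D,\sigma,q,\zeta,A$ and $k$. They do not depend on $d,\alpha,\epsilon,\delta,n$ or the covariate distribution.

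### 3.1 Sufficient Budget

**Lemma 1.** *Suppose that $\psi(x)=\mathbb EW(x)\ge0$ and $\operatorname{Var}W(x)\le\tau^2(\psi(x)+\epsilon)$ for all $x$. Then Algorithm 1 uses at most $C/\alpha$ copies of $W$ in expectation, and $\Pr\{\psi(X)\le V\}\ge1-\alpha$. If $\Pr\{\psi(X)\le Q\}\ge1-\beta$, then with probability at least $3/4$,*

$$V\le Q+2\tau\sqrt{Q+\epsilon}+\tau^2.$$

*Proof.* Let $u=\sqrt{\psi+\epsilon}$. Since $|\sqrt{a_+}-u|\le|a-u^2|/u$, each value entering the median is within $\tau_l$ of $u$ with probability at least $3/4$. Call level $l$ *accurate* if $|\hat u_l-u|\le\tau_l$. By Hoeffding's inequality, this fails with probability at most $\zeta2^{-l-2}$. An accurate score satisfies

$$u+2\sum_{i<l}\tau_i\le S_l\le u+2\sum_{i\le l}\tau_i\le u+\tau. \tag{4}$$

Imagine that all scores are generated in advance, and put $S^*=\min_{l\le J}S_l$. Current scores dominate $S^*$ and equal it at retirement. Hence $S$ is the $r$th largest of $m$ independent copies of $S^*(X)$.

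For a fresh copy, exchangeability gives $\Pr\{S^*(X)>S\}\le r/(m+1)$. Given $X$ and $S$, we have $S^*(X)\ge u(X)$ with probability at least $1-\zeta/4$. Therefore

$$\Pr\{u(X)>S\}\le\frac r{(m+1)(1-\zeta/4)}\le\alpha.$$

Next, $S^*(X)$ exceeds $\sqrt{Q+\epsilon}+\tau$ with probability at most $\beta+\zeta2^{-J-2}\le(1-3\zeta/4)\alpha$. The number of exceedances among the $m$ copies has mean at most $(1-\zeta/2)r$ and variance at most $r$. It reaches $r$ with probability at most $4/(r\zeta^2)\le1/4$. This gives the bound on $V$.

Reaching level $l$ costs at most $Cl^6$ copies. Suppose that an unretired covariate ends at level $l\ge2$. Its last score lowered its current score, for otherwise it would have been selected again. So $S_l<S_{l-1}$, and by (4) one of these two levels is inaccurate. The expected cost is thus at most $CrJ^6+Cm\sum_ll^62^{-l}\le C/\alpha$. □

**Lemma 2.** *Let $q\ge3$ or $k=0$. Let $h=\eta/(1+\sqrt{d/n})$ with $0<\eta\le1$, and put $\Delta_p=\frac12g^\top p(H)g$. With $C$ independent of $\eta$,*

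$$|\mathbb EW_{\rm cheb}-\Delta_p|\le C\eta\|g\|^2+\frac{C\sqrt d}n,\qquad\operatorname{Var}W_{\rm cheb}\le Ch^{-2k}\Big(\frac d{n^2}+\frac{\|g\|^2}n\Big).$$

*For the CRN version, with $h$ instead chosen small enough in terms of $d$ and $n$, the same bounds hold without the factor $h^{-2k}$.*

*Proof.* Write $y_j=\Psi_j(y_{j-1})$. The random maps $\Psi_j$ are independent and $Mh$-Lipschitz, and $\mathbb E\|\Psi_j(0)\|\le C\sqrt{d/n}$. Exchanging the two batches shows that $\Psi_j(-\,\cdot)$ and $-\Psi_j(\cdot)$ have the same law. Hence

$$u_j(y)=h^{-j}\,\mathbb E[\Psi_j\circ\cdots\circ\Psi_1(y)]$$

is odd and $M^j$-Lipschitz.

The matrices $\hat H_j=h^{-1}\nabla\Psi_j(0)$ are independent with mean $H$. Condition 2 gives $\|h^{-1}\nabla\Psi_j(y)-\hat H_j\|\le Mh\|y\|$. By the chain rule,

$$\|\nabla u_j(y)-H^j\|\le Ch\big(\|y\|+\sqrt{d/n}\big). \tag{5}$$

Write $y_0=g+e$. The vector $e$ is distributed as an average of $n$ independent centered vectors with covariance between $\sigma^2I$ and $2\sigma^2I$ and Poincaré constant at most $2\sigma^2$. Courtade et al. (2019) prove that the normalized sum of $n$ i.i.d. centered isotropic vectors with Poincaré constant $K$ is within 2-Wasserstein distance $\sqrt{d(K-1)/n}$ of the standard normal law. After whitening, this places $e$ within distance $C\sqrt d/n$ of a centered normal vector. As $u_j$ is odd and Lipschitz, $\|\mathbb Eu_j(e)\|\le C\sqrt d/n$. Integrating (5) from $e$ to $g+e$, and using $\|g\|\le LD$, gives

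$$\|h^{-j}\mathbb Ey_j-H^jg\|\le C\eta\|g\|+C\sqrt d/n.$$

The bias bound follows because $\bar G_0'(0)$ is independent of the $y_j$ and has mean $g$.

For a unit vector $v$, the function $y\mapsto\mathbb E[\langle v,y_j\rangle\mid y_i=y]$ is $C$-Lipschitz. Given the past, $y_i$ has Poincaré constant at most $2\sigma^2/n$. Summing conditional variances over $i\le j$ gives $\operatorname{Cov}(y_j)\preceq CI/n$. So $Z=\sum_jp_jh^{-j}y_j$ has covariance $\Sigma_Z\preceq Ch^{-2k}I/n$. With $\Sigma'=\operatorname{Cov}(\bar G_0'(0))\preceq\sigma^2I/n$, the variance bound follows from

$$4\operatorname{Var}W_{\rm cheb}=\operatorname{tr}(\Sigma'\Sigma_Z)+g^\top\Sigma_Zg+(\mathbb EZ)^\top\Sigma'\,\mathbb EZ.$$

With CRN, $\Psi_j(0)=0$, so $Z=By_0+O(h\|y_0\|^2)$, where $B=\sum_jp_j\hat H_j\cdots\hat H_1$. For small $h$, the remainder changes $W_{\rm cheb}$ by at most $\sqrt d/n$ in $L^2$. The matrix $B$ is bounded and has mean $p(H)$. Telescoping each product gives $\mathbb E\|(B-p(H))g\|^2\le C\|g\|^2/n$. Applying the last display conditionally on $B$, and adding $\operatorname{Var}(g^\top Bg)\le C\|g\|^2/n$, proves the claim. □

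**Lemma 3.** *For a sufficiently large constant $n_0$ and all $n\ge d$,*

$$|\mathbb EW_{\rm ext}-\Delta|\le C(d/n)^{q/2},\qquad\operatorname{Var}W_{\rm ext}\le C(\Delta/n+d/n^2).$$

*Proof.* Fix $j$. Put $s=\sqrt{d/n}\le1$, $s_i=s\varrho^{-(I-i)/(2q)}$ and $e_i=\bar G_i-\nabla f$. Let $2\le P\le4q$. Condition 3 gives $\|e_i(\theta)\|_P\le Cs_i$.

For $1\le a\le q-1$ and unit vectors $v_l$, the vector $\nabla^ae_i(\theta)[v_1,\dots,v_a]$ averages independent centered vectors of length at most $2M$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, its $L^P$ norm is at most $Cn_i^{-1/2}\le Cs_i$. By conditioning, these bounds also apply to arguments determined by earlier batches.

For $b\in[0,1]$, let $\Phi_{i,b}(\theta)=\theta-L^{-1}(\nabla f(\theta)+be_i(\theta))$. Choose $n_0$ so that, for all $\theta$ and $v$ determined by earlier batches,

$$\|\nabla\Phi_{i,b}(\theta)v\|_P\le(1-\mu/L+Cn_0^{-1/2})\|v\|_P\le\varrho\|v\|_P. \tag{6}$$

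Let $\vartheta_0=\theta^*$ and $\vartheta_i(b)=\Phi_{i,b}(\vartheta_{i-1}(b))$, so that $\vartheta_i(0)=\theta^*$. We claim that the derivatives in $b$ satisfy

$$\|\vartheta_i^{(a)}(b)\|_{4q/a}\le Cs_i^a\qquad(1\le a\le q-1). \tag{7}$$

Differentiating $a$ times gives $\nabla\Phi_{i,b}\,\vartheta_{i-1}^{(a)}$ and two other kinds of terms. The first are bounded multilinear maps of lower derivatives of $\vartheta_{i-1}$ with total order $a$. The second are derivatives of $e_i$, of order zero or more, applied to derivatives of $\vartheta_{i-1}$ with total order $a-1$. By induction on $a$ and Hölder's inequality, both kinds have norm at most $Cs_i^a$. By (6), the left side of (7) is then at most $C\sum_{l\le i}\varrho^{i-l}s_l^a\le Cs_i^a$.

The derivatives of $\nabla f(\vartheta_I(b))$ obey the same bounds, and this function vanishes at $b=0$. Taylor's theorem therefore gives, in $L^2$,

$$\nabla f(\vartheta_I(b))=P_1(b)+O(s^{q-1}),\qquad\vartheta_I'(b)=P_2(b)+O(s^{q-1}),\qquad P_1,P_2=O(s).$$

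Here $P_1$ and $P_2$ are polynomials of degree at most $q-2$ in the batch means $\nabla^ae_i(\theta^*)$. They have no constant term, and their coefficients do not depend on $j$. Thus

$$\mathbb Ef(\vartheta_I(1))-f(\theta^*)=\int_0^1\mathbb E\langle P_1(b),P_2(b)\rangle\,db+O(s^q).$$

By the moment–cumulant formula, a moment of order $a\ge1$ of a centered mean of $jn_i$ terms is a polynomial in $1/j$ of degree less than $a$, with no constant term. The weights $w_j$ therefore cancel the integral. Also, (6) gives $\|\theta_I-\vartheta_I(1)\|_4\le Dn^{-q}$. This proves the bias bound and shows that $\|\theta_I-\theta^*\|_4\le Cs$.

Let $\varphi_i(\theta)=\mathbb E[f(\theta_I)\mid\theta_i=\theta]$. By (6) and the Cauchy–Schwarz inequality,

$$\mathbb E\|\nabla\varphi_i(\theta_i)\|^2\le\varrho^{2(I-i)}\mathbb E\|\nabla f(\theta_I)\|^2\le C\varrho^{2(I-i)}s^2.$$

Summing conditional variances with Condition 3 gives $\operatorname{Var}f(\theta_I)\le Cs^2\sum_i\varrho^{2(I-i)}/n_i\le Cs^2/n$. Finally, $\operatorname{Var}(\hat\Delta_j\mid\theta_I)\le C(\|\theta_I\|^2+\|\theta_I\|^4)/n$. Its mean is at most $C(\Delta+s^2)/n$, because $\|\theta^*\|^2\le\min\{D^2,2\Delta/\mu\}$. □

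**Theorem 1** Under Conditions 1–3, Algorithms 1 and 2 attain the following bounds.

(a) If $A>A_k$, and $q\ge3$ or $k=0$, then $\Gamma_A(\epsilon)\le C\alpha^{-1}\big(\sqrt d/\epsilon+d^{\frac{k+1}{k+2}}\epsilon^{-\frac2{k+2}}\big)$.

(b) With CRN, if $A>1$ and $q\ge3$, then $\Gamma_A(\epsilon)\le C\alpha^{-1}\sqrt d/\epsilon$.

(c) If $\delta\le\epsilon$, then $\Gamma(\epsilon,\delta)\le C\alpha^{-1}\big(\epsilon/\delta^2+\sqrt d/\delta+d\,\delta^{-2/q}\big)$.

*Proof.* (a) Both $\Delta$ and $\Delta_p$ are within constant factors of $\|g\|^2$. Moreover,

$$\Delta-C\|g\|^3\le\Delta_p\le A_k\Delta+C\|g\|^3. \tag{8}$$

For $k=0$, this follows from $p=1/\mu$ and $\|g\|^2/(2L)\le\Delta\le\|g\|^2/(2\mu)$. For $q\ge3$, the minimizers of $f$ and of its quadratic Taylor polynomial lie in the ball of radius $\|g\|/\mu$. The two functions differ there by at most $C\|g\|^3$, and (3) gives (8).

Let $n$ be $K$ times the bracket in (a), rounded up, with $K\ge1$. Then

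$$\big(1+(d/n)^k\big)\frac d{n^2}\le\frac{2\epsilon^2}K,\qquad\big(1+(d/n)^k\big)\frac1n\le\frac{2\epsilon}K.$$

The second inequality uses $(d/n)^k\le\max\{1,(d/n)^{k+1}\}$. Take $W=W_{\rm cheb}+\eta\epsilon$ and $\tau=\eta\sqrt\epsilon$. If $\eta$ is small and $K$ is large in terms of $\eta$, Lemma 2 gives

$$(1-C\eta)\Delta_p\le\psi\le(1+C\eta)\Delta_p+2\eta\epsilon,\qquad\operatorname{Var}W\le\tau^2(\psi+\epsilon).$$

By (8), $\Delta\le\phi(\psi)$ for $\phi(t)=(1+C\eta+C\sqrt t)\,t$. Lemma 1 now gives validity.

If $\Delta\le\epsilon$, then $\psi\le(A_k+C\eta+C\sqrt\epsilon)\epsilon$. On the instances in Definition 1, Lemma 1 therefore gives $U\le(A_k+C'\eta+C'\sqrt\epsilon)\epsilon$ with probability at least $3/4$. The constant $C'$ does not depend on $\eta$, so this bound is at most $A\epsilon$ for small $\eta$ and $\epsilon_0$.

(b) Choose $k$ with $A_k<A$ and repeat the argument with $n=\lceil K\sqrt d/\epsilon\rceil$.

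(c) Let $n$ be $K$ times the bracket in (c), rounded up. Take $W=W_{\rm ext}+\delta/4$, $\tau=\delta/(10\sqrt\epsilon)$ and $\phi(t)=t$. For large $K$, Lemma 3 gives $\Delta\le\psi\le\Delta+\delta/2$ and $\operatorname{Var}W\le\tau^2(\psi+\epsilon)$. Apply Lemma 1 with $Q=\epsilon+\delta/2$. □

### 3.2 Necessary Budget

All lower bounds use $F=f+\sigma\langle\xi,\theta\rangle$ with standard normal $\xi$. Call two distributions on objective functions *$n$-indistinguishable* if, for every adaptive algorithm making at most $n$ runs, the two laws of its transcript are within total variation $1/4$.

**Lemma 4.** *Let $\pi_0$ and $\pi_1$ be $n$-indistinguishable distributions on objectives satisfying Conditions 1 and 2. Suppose that $\Delta\le\epsilon$ under $\pi_0$ and $\Delta>\epsilon+\delta$ under $\pi_1$. Then $\Gamma(\epsilon,\delta)\ge n/(64\alpha)$.*

*Proof.* Let $X$ be uniform on $m_0=\lfloor1/(4\alpha)\rfloor\ge1/(8\alpha)$ points, each with its own noise. Draw their objectives independently from $\pi_0$. If a valid and tight procedure has expected cost below $nm_0/8$, some point $x_j$ receives more than $n$ runs with probability at most $1/8$. So with probability at least $5/8$, we have $U\le\epsilon+\delta$ and at most $n$ runs at $x_j$.

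Now draw the objective at $x_j$ from $\pi_1$ instead. Validity bounds the probability of the same event by $m_0\alpha\le1/4$. An algorithm that simulates the other points internally, and stops before exceeding $n$ runs at $x_j$, contradicts indistinguishability. □

For the next lemma, let $\nu$ be a measure with masses $a_i^2$ at points $\lambda_i$. Let $v_i$ be distinct columns of a uniformly random matrix in $SO(d)$, and put

$$g=\sum_ia_iv_i,\qquad\Lambda=\sum_i\lambda_iv_iv_i^\top. \tag{9}$$

An observer chooses an adapted, piecewise constant control with $\|\theta_t\|\le1$ and sees

$$dy_t=(g+\Lambda\theta_t)\,dt+dB_t,\qquad y_0=0,\quad0\le t\le N, \tag{10}$$

where $B$ is a standard Brownian motion. The use below of concentration with integration by parts on the group follows the approach to matrix integrals of Collins et al. (2009).

**Lemma 5.** *Let $k\ge1$. Let $\nu_0$ and $\nu_1$ be measures on $[0,L]$, each with at most $k+1$ atoms and total mass $\rho^2\le1$. Suppose that their moments of orders $0,\dots,k-1$ agree. There are constants $c,d_0$ such that the two laws of (10) are within total variation $1/4$ whenever*

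$$d\ge d_0,\qquad N\le cd,\qquad\rho^4N^{k+2}\le c\,d^{k+1}.$$

*Proof.* Condition on the observer's private randomness, and put $\omega=\sqrt{N/d}$.

*Step 1: reduction to predictions.* Let $Y_t=\int_0^t(dy_s\,\theta_s^\top+\theta_s\,dy_s^\top)$. The drift parts of $y_t$ and $Y_t$ have size at most $CN$. Their martingale parts have second moments at most $4Nd$, in the Frobenius norm for $Y_t$. Let $t^*$ be the first time at which $\|y_t\|+\|Y_t\|_F$ reaches $K\sqrt{Nd}$, capped at $N$. By Doob's inequality, we can fix $K$ so that $\Pr_0\{t^*<N\}\le1/8$.

Let $m_t^0$ and $m_t^1$ be the posterior means of $g+\Lambda\theta_t$ under the two priors, viewed as functions of the observed path. The drifts are bounded, so the law under $\nu_i$ has density $\exp(\int\langle m^i,dy\rangle-\frac12\int\|m^i\|^2dt)$ with respect to Wiener measure (Liptser and Shiryaev 2001, Chapter 7). The Kullback–Leibler divergence between the stopped laws is therefore

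$$\mathrm{KL}=\tfrac12\,\mathbb E_0\int_0^{t^*}\|m_t^0-m_t^1\|^2dt. \tag{11}$$

The required total variation is at most $1/8+\sqrt{\mathrm{KL}/2}$. From now on, fix a path and a time $t\le t^*$.

*Step 2: concentration of the posterior.* Define

$$b(\lambda)=\frac{y_t-\lambda\int_0^t\theta_sds}{d-1},\qquad P(\lambda)=\frac{\lambda Y_t-\lambda^2\int_0^t\theta_s\theta_s^\top ds}{d-1}.$$

On $[0,L]$ we have $\|b(\lambda)\|+\|P(\lambda)\|_F\le C\omega$. Since the $v_i$ are orthonormal, the posterior under either prior has density proportional to $e^{(d-1)\ell}$, where

$$\ell=\sum_i\Big[a_i\langle b(\lambda_i),v_i\rangle+\tfrac12\langle v_i,P(\lambda_i)v_i\rangle\Big].$$

In the Frobenius metric, $SO(d)$ has Ricci curvature $(d-2)/4$ (Meckes 2019). The second derivative of $\ell$ along a unit-speed geodesic is at most $C\omega$ in absolute value. The Bakry–Émery criterion states that a density $e^u$ with $\mathrm{Ric}-\nabla^2u\succeq K'>0$ has Poincaré constant at most $1/K'$ (Bakry et al. 2014). For small $\omega$, every 1-Lipschitz function thus has posterior variance at most $C/d$. In particular, $\operatorname{Cov}(v_i)\preceq CI/d$.

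*Step 3: a fixed-point equation.* In this step $\mathbb E$ and bars denote posterior expectation. Put $G_i=a_ib(\lambda_i)+P(\lambda_i)v_i$. For a skew-symmetric matrix $\Omega$, invariance of the uniform measure under $e^{s\Omega}$ gives

$$\mathbb E\Big[\Omega^2v_i+(d-1)\,\Omega v_i\sum_j\langle G_j,\Omega v_j\rangle\Big]=0.$$

Sum over $\Omega=e_ae_b^\top-e_be_a^\top$ with $a<b$, where the $e_a$ are the coordinate vectors. Using $\sum\Omega^2=-(d-1)I$ and $\sum\Omega\langle G,\Omega v\rangle=Gv^\top-vG^\top$, we obtain

$$\bar v_i=\bar G_i-\sum_j\mathbb E\big[v_j\langle G_j,v_i\rangle\big].$$

By Step 2, $\langle G_j,v_i\rangle$ has standard deviation $O(d^{-1/2})$. Its mean differs from $\langle\bar G_j,\bar v_i\rangle$ by at most

$$\big(\mathbb E\|P(\lambda_j)(v_j-\bar v_j)\|^2\big)^{1/2}\le Cd^{-1/2}\|P(\lambda_j)\|_F.$$

Consequently,

$$\bar v_i=\bar G_i-\sum_j\bar v_j\langle\bar G_j,\bar v_i\rangle+O(d^{-1/2}). \tag{12}$$

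Without the error term, the right side is a $C\omega$-Lipschitz function of $(\bar v_j)$ on the set $\max_j\|\bar v_j\|\le1$. For small $\omega$, the posterior means are therefore within $O(d^{-1/2})$ of any exact solution in that set.

*Step 4: dependence on moments.* For a power series $w(\lambda)=\sum_lw_l\lambda^l$ with vector or matrix coefficients, put $|w|_R=\sum_l\|w_l\|R^l$. This norm is submultiplicative. Take $R=c_1/\omega$, with $c_1$ so small that $|P|_R\le1/4$. Then $|b|_R\le C_1\omega$, and $R\ge L$ for small $\omega$. Put $G_w=b+Pw$ and consider

$$\mathcal T_\nu w=G_w-\Big(\int w(\lambda)\,G_w(\lambda)^\top\nu(d\lambda)\Big)w.$$

On the ball $|w|_R\le2C_1\omega$, the second term has size $O(\omega^3)$ and Lipschitz constant $O(\omega^2)$. So $\mathcal T_\nu$ maps the ball into itself and is a $\frac12$-contraction. Let $w_\nu$ be its fixed point.

Substitution shows that the vectors $a_iw_\nu(\lambda_i)$ solve (12) without error. By Step 3 and the covariance bound, the posterior mean of the drift is

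$$\int\big[w_\nu(\lambda)+\lambda\,w_\nu(\lambda)\langle w_\nu(\lambda),\theta_t\rangle\big]\nu(d\lambda)+O(d^{-1/2}). \tag{13}$$

The integrand has norm $|\cdot|_R$ at most $C(\omega+R\omega^2)\le C\omega$, and it is $C$-Lipschitz in $w_\nu$.

Because the moments of orders below $k$ agree, every series $u$ satisfies

$$\Big\|\int u\,d(\nu_0-\nu_1)\Big\|\le2\rho^2(L/R)^k|u|_R\le C\rho^2\omega^k|u|_R.$$

Applied to $\mathcal T_\nu$, this gives $|w_{\nu_0}-w_{\nu_1}|_R\le C\rho^2\omega^{k+3}$. Applied to (13), it then gives

$$\|m_t^0-m_t^1\|\le C(\rho^2\omega^{k+1}+d^{-1/2}).$$

By (11), $\mathrm{KL}\le C(\rho^4N^{k+2}/d^{k+1}+N/d)$, which is at most $1/32$ for small $c$. □

The last lemma hides a change in the objective where an algorithm is unlikely to look. In applying it, we use the bound $\Pr\{\langle v,u\rangle\ge t\}\le e^{-mt^2/2}$ for a unit vector $u$ and a uniform unit vector $v$ in $\mathbb R^m$ (Ball 1997).

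**Lemma 6.** *Let $f_v(\theta)=\frac a2\|\theta-\theta^\circ-bv\|^2$, where $a\in[\mu,L]$, $b>0$ and $\theta^\circ$ are fixed and $v$ is a random unit vector. Suppose that $\|\nabla\tilde f_v-\nabla f_v\|\le Cb$ everywhere. Suppose also that, at each fixed $\theta$, the gradients differ with probability at most $e^{-cd}$. Then $f_v$ and $\tilde f_v$ are $(c'd/b^2)$-indistinguishable for a constant $c'>0$.*

*Proof.* Let $\Pr$ be the joint law of $v$ and $n$ runs on $f_v$. Let $\Pr_*$ be this law with $b=0$, under which the transcript is independent of $v$. The likelihood ratio has second moment $\exp(na^2b^2/\sigma^2)$. By the Cauchy–Schwarz inequality, every event $E$ satisfies

$$\Pr(E)\le\exp\big(na^2b^2/(2\sigma^2)\big)\,{\Pr}_*(E)^{1/2}. \tag{14}$$

For $n\le c'd/b^2$ with small $c'$, each run therefore falls where the gradients differ with probability at most $e^{-cd/4}$. By the chain rule, the Kullback–Leibler divergence between the joint laws under $f_v$ and $\tilde f_v$ is at most $Cnb^2e^{-cd/4}\le Cc'$. Pinsker's inequality completes the proof. □

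**Theorem 2** The following bounds hold even with additive normal noise and a known covariate distribution.

(a) With or without CRN, $\Gamma(\epsilon,\delta)\ge c\alpha^{-1}(\epsilon/\delta^2+\sqrt d/\delta)$ for $\delta\le\epsilon$, and $\Gamma_A(\epsilon)\ge c\alpha^{-1}\sqrt d/\epsilon$ for $A>1$.

(b) If $k\ge1$ and $1<A<A_{k-1}$, then $\Gamma_A(\epsilon)\ge c\alpha^{-1}d^{\frac{k+1}{k+2}}\epsilon^{-\frac2{k+2}}$.

(c) If $q=2$ and $1<A<\kappa$, then $\Gamma_A(\epsilon)\ge c\alpha^{-1}d/\epsilon$.

(d) If $\delta\le c_0\epsilon^{q/2}$, then $\Gamma(\epsilon,\delta)\ge c\alpha^{-1}d\,\delta^{-2/q}$.

*Proof.* In each case we construct distributions for Lemma 4. All gaps are $O(\epsilon)$, so $\|\theta^*\|\le D$ for small $\epsilon_0$. Put $a=(\mu+L)/2$.

(a) Let $f=\frac a2\|\theta\|^2+\langle g,\theta\rangle$, whose gap is $\|g\|^2/(2a)$. With or without CRN, $n$ runs reveal at most $n$ independent $N(g,\sigma^2I)$ vectors. Under $\pi_0$ take $g=g_0=\sqrt{2a\epsilon}\,e_1$.

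The alternative $g=\sqrt{2a(\epsilon+2\delta)}\,e_1$ has Kullback–Leibler divergence at most $Cn\delta^2/\epsilon$. For a second alternative, add $\pm\sqrt{4a\delta/(d-1)}$ with independent signs to the last $d-1$ coordinates of $g_0$. As in classical signal detection (Ingster and Suslina 2003), its chi-square divergence is

$$\cosh\Big(\frac{4an\delta}{\sigma^2(d-1)}\Big)^{d-1}-1\le\exp(Cn^2\delta^2/d)-1.$$

Both alternatives have gap $\epsilon+2\delta$. This proves the first claim, and $\delta=(A-1)\epsilon$ gives the second.

(b) If $d<d_0$ or $\epsilon\le d^{-1/2}$, part (a) implies the claim. Assume otherwise, so that $d^{(k+1)/(k+2)}\epsilon^{-2/(k+2)}\le d$.

Choose $\mu<\mu'<L'<L$ such that the threshold $A'_{k-1}$ of $[\mu',L']$ still exceeds $A$, and define $\tilde T_k$ for this interval. It takes the values $\pm1$ alternately at points $t_0<\dots<t_k$. The divided-difference weights $z_i=\prod_{j\ne i}(t_i-t_j)^{-1}$ alternate in sign and annihilate polynomials of degree below $k$.

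Let $\tilde\nu_1$ put mass $|z_i|$ at each $t_i$ with $\tilde T_k(t_i)=1$, and let $\tilde\nu_0$ do so at the other points. Their moments of orders below $k$ agree. Integrating the polynomial $(\tilde T_k(0)-\tilde T_k(t))/t$ against both gives

$$\int t^{-1}d\tilde\nu_1=A'_{k-1}\int t^{-1}d\tilde\nu_0.$$

Scale both measures so that $\frac12\int t^{-1}d\tilde\nu_0=\epsilon$. Their common mass is $\rho^2\le2L\epsilon$. Let $\nu_0,\nu_1$ be their translates by $-\mu'$, and draw $(g,\Lambda)$ as in (9).

Let $\chi(\theta)=\chi_0(\eta\log\|\theta\|)$, where $\chi_0$ is smooth and nonincreasing, equals 1 on $(-\infty,0]$, and vanishes on $[1,\infty)$. Then $\chi=1$ on the unit ball and $\chi=0$ beyond radius $R_0=e^{1/\eta}$. Also, $\|\nabla^j\chi(\theta)\|\le C\eta\|\theta\|^{-j}$ for $1\le j\le q$. Define

$$f(\theta)=\tfrac{\mu'}2\|\theta\|^2+\langle g,\theta\rangle+\tfrac12\chi(\theta)\,\theta^\top\Lambda\theta.$$

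Its Hessian is within $C\eta$ of $\mu'I+\chi\Lambda$, and its derivatives of orders $3,\dots,q$ are $O(\eta)$. Fix $\eta$ so that Conditions 1 and 2 hold. For small $\epsilon_0$ the minimizer lies in the unit ball. The gap is then $\epsilon$ under $\nu_0$ and $A'_{k-1}\epsilon>A\epsilon$ under $\nu_1$.

It remains to reproduce runs from (10). We have $\nabla f(\theta)=\mu'\theta+g+J_\theta\Lambda\theta$, where $J_\theta=\chi I+\frac12\nabla\chi\,\theta^\top$ is known, bounded, and zero beyond radius $R_0$. Observe (10) for a constant time with control $0$. If $\|\theta\|\le R_0$, do so again with control $\theta/R_0$. A known linear combination of the increments, plus $\mu'\theta$, is normal with mean $\nabla f(\theta)$. Its covariance is known, and is at most $\sigma^2I$ if the constant time is long enough. Adding independent normal noise reproduces one run exactly.

Thus $n$ runs need horizon $N\le Cn$. Lemma 5 applies for $n=c\,d^{(k+1)/(k+2)}\epsilon^{-2/(k+2)}$.

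(c) Choose $\mu<\mu'<L'<L$ with $L'/\mu'>A$. Let $v$ be uniform on the unit sphere. Take $\chi$ as above, and put

$$f_v=\tfrac{\mu'}2\|\theta-bv\|^2,\qquad\tilde f_v=f_v+b^2\chi(\theta/b)\,\varphi(\langle v,\theta\rangle/b).$$

Here $\varphi$ is smooth and vanishes on $(-\infty,\eta]$. It satisfies $0\le\varphi''\le L'-\mu'$, with equality on the right on $[2\eta,\infty)$. The Hessian of $\tilde f_v$ is within $C\eta$ of $\mu'I+\chi\varphi''vv^\top$, so the conditions hold for small $\eta$.

The gap of $f_v$ is $\mu'b^2/2$. The minimizer of $\tilde f_v$ lies on the segment from $0$ to $bv$, where the cutoff equals 1. Its gap is therefore

$$b^2\max_u\{\mu'u-\mu'u^2/2-\varphi(u)\},$$

which tends to $b^2\mu'^2/(2L')$ as $\eta\to0$. Fix $\eta$ so that the ratio of the gaps exceeds $A$, and choose $b$ so that the smaller gap is $\epsilon$. The gradients differ by at most $Cb$, and only where $\theta\neq0$ and $\langle v,\theta\rangle\ge(\eta/R_0)\|\theta\|$. Lemma 6 applies with $b^2\le C\epsilon$.

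(d) Put $b=K\delta^{1/q}$ for a large constant $K$. Choose $c_0$ so that $b^2\le2\epsilon/a$. Let $v$ be a uniform unit vector orthogonal to $e_1$, and set $\theta^*=\sqrt{2\epsilon/a-b^2}\,e_1+bv$. Define

$$f_v=\tfrac a2\|\theta-\theta^*\|^2,\qquad\tilde f_v=f_v-2\delta\,\chi_0\big(4\|\theta-\theta^*\|^2/b^2\big).$$

For $2\le j\le q$, the $j$th derivative of the added term is at most $C\delta b^{-j}\le CK^{-2}$. So the conditions hold for large $K$. The added term vanishes at the origin, and the gaps are $\epsilon$ and $\epsilon+2\delta$.

The gradients differ by at most $Cb$. At a fixed $\theta$, they differ only if $v$ lies in a certain ball of radius $1/2$. Any two unit vectors in that ball have inner product at least $1/2$, so this event has probability at most $e^{-(d-1)/8}$. Lemma 6 applies. □

Theorems 1 and 2 together give Table 1 and the CRN result. For the second row, use $\delta=\min\{A-1,1\}\epsilon$ in Theorem 1(c). For the last row, note that $\sqrt d/\delta\le\epsilon/\delta^2+d\,\delta^{-2/q}$ when $\delta\le\epsilon^{q/2}$.

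**Remark 1** A gap can be measured long before it can be reduced. Let $f_v=\frac a2\|\theta-bv\|^2$ have gap $\epsilon$, with $v$ uniform. Any point with gap at most $0.99\epsilon$ satisfies $\langle v,\theta\rangle\ge0.1\|\theta\|>0$. By (14), $n$ runs find such a point with probability at most $\exp(Cn\epsilon-d/400)$. In high dimension, improving one decision by 1% thus takes at least order $d/\epsilon$ runs. For $q\ge3$ and fixed $\alpha$, the entire interval with $A=1.01$ costs a vanishing fraction of this as $d\to\infty$.

**Remark 2** The proofs also apply to a single stochastic program. Lemma 3 and the constructions in Theorem 2(a) and (d), with $\epsilon=\epsilon_0$, show that the minimax root mean squared error for its gap has order $n^{-1/2}+(d/n)^{q/2}$ when $n\ge d$. The canonical rate $n^{-1/2}$ is attainable exactly when $d=O(n^{1-1/q})$. This is the counterpart, for adaptive simulation, of the smoothness threshold of Koltchinskii and Zhilova (2021) for known functionals of a normal mean.

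## 4 NUMERICAL ILLUSTRATION

Table 2 evaluates formula (1). It does not report simulation experiments, and the constants in our algorithms have not been tuned. For $q\ge3$ and fixed $\alpha$ and $\epsilon$, a factor just above the entry requires a budget that grows with $d$ at the rate heading its column.

Table 2: The thresholds $A_k$ and the growth of the optimal budget.

| | $d^{1/2}$ | $d^{2/3}$ | $d^{3/4}$ | $d^{4/5}$ | $d^{5/6}$ |
|---|---|---|---|---|---|
| $\kappa=4$ | 4 | 1.563 | 1.160 | 1.051 | 1.017 |
| $\kappa=9$ | 9 | 2.778 | 1.653 | 1.284 | 1.133 |
| $\kappa=25$ | 25 | 6.760 | 3.393 | 2.227 | 1.699 |

For $\kappa=4$, an interval that may be twice too long costs order $d^{2/3}$. Allowing 20% excess costs order $d^{3/4}$, and allowing 10% costs order $d^{4/5}$. With CRN, all three cost order $d^{1/2}$. Calibration by solving costs order $d$.

## 5 CONCLUSIONS

We have constructed finite-sample prediction intervals for the optimality gap of any decision rule under noisy simulation, and shown that their budgets are optimal in dimension, accuracy and coverage level. With three bounded derivatives, a rule can be assessed within any fixed factor without finding the optimal decisions. With two derivatives, any factor below the condition number costs as much as solving.

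For $q\ge3$, we have not determined the budget exactly at the thresholds $A=A_k$. In the window $\epsilon^{q/2}\ll\delta\ll\epsilon$, our bounds match only when the last term of Theorem 1(c) is dominated by the other two. Constrained decisions and simulators that return only function values also remain open.
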